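\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\NDT}{NDT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Short Proof of the Uncoded-Placement Rate-Memory Trade-Off for the MISO Broadcast Channel with Hybrid CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
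\maketitle

\begin{abstract}
In the cache-aided ``PN'' broadcast channel, an $L$-antenna transmitter knows the channels of $K_P$ users perfectly and those of the other $K_F$ users up to finite precision. Suppose that $1\le K_P\le L$ and that there are at least as many files as users. Bazco-Nogueras and Elia found that the optimal high-SNR delivery time under uncoded placement equals that of a single-antenna system with $K_F+1$ users, and that coded placement gains at most a factor of $2.00884$. We give a short, self-contained proof of both statements, and lower the factor to $2$. As in their work, achievability requires the perfectly known channels to be non-degenerate, so that zero-forcing is possible. Our converse replaces the Aligned Image Set machinery by Jensen's and Gibbs' inequalities, applied directly to the complex Gaussian channel. It also replaces the average over user orderings by one chain rule. This second change closes a gap in the original converse, which averages a bound that can fail when the perfect-CSI user is not last.
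\end{abstract}

\section{Introduction}

Coded caching uses the memories of the receivers to make one transmission useful to several of them. Maddah-Ali and Niesen~\cite{MAN} showed that $K$ users on a shared link, each storing a fraction $\gamma$ of the library, can be served in time $K(1-\gamma)/(K\gamma+1)$ when $K\gamma$ is an integer. With at least $K$ files, this is optimal under uncoded placement~\cite{WTP,Yu18}, and optimal within a factor of $2.00884$ under any placement~\cite{Yu19}.

With several transmit antennas, the answer depends on the channel state information at the transmitter (CSIT). For the cache-aided MISO broadcast channel (BC), \cite{Piovano} treats partial CSIT of equal quality for all users, and \cite{Lampiris} treats feedback from a limited number of users at a time. In the hybrid, or ``PN'', setting, a fixed set of users provides perfect CSI and the others provide finite precision CSI. This setting is hard even without caches. The collapse of the degrees of freedom under finite precision CSIT, conjectured in~\cite{LSW}, was proved a decade later by Davoodi and Jafar~\cite{DJ16}, even with one perfectly known user, through the Aligned Image Set (AIS) approach.

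Bazco-Nogueras and Elia~\cite{BE} gave the rate-memory trade-off of the cache-aided hybrid setting, when the perfect-CSI users are no more numerous than the antennas. Their converse, the only one we know of, passes to a deterministic channel and invokes the AIS sum-set inequality of~\cite{DJ20}. It is written for real channels, with a reference for the complex case. It then imports the symmetrization arguments and estimates of~\cite{Yu18,Yu19}.

In this work we prove the two theorems of~\cite{BE} from textbook facts of information theory. The scheme is that of~\cite{BE}. The converse has three short steps.

\begin{enumerate}
\item \emph{Comparing receivers.} No output has substantially more entropy than that of a finite precision user (Lemma~\ref{lem:compare}). This fact is due to Davoodi and Jafar~\cite{DJ16,DJ20}, as is the reason behind it: distant codewords rarely have the same image. We prove it by placing one potential of the input distribution between the two entropies. This needs no quantization, no functional dependence reduction and no aligned sets. The method is borrowed from Kaufman's proof of Marstrand's projection theorem~\cite{Kaufman}; see~\cite{HK} for its use with the information dimension. The one-letter kernel is that of Falconer and Howroyd~\cite{FH,Falconer}.

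\item \emph{Uncoded placement.} We sort the library bits by the number of finite precision users that store or request them, and apply the chain rule in this order (Lemma~\ref{lem:bits}). The device is modelled on the chain-rule proof of Shearer's inequality~\cite{MT}. Submodularity is known to improve on acyclic bounds in index coding~\cite{BKL}, and such an improvement is needed here (Remark~\ref{rem:gap}).

\item \emph{General placement.} We use the enhanced cut-set bound of~\cite{Yu19,BE} for one ordering of the users and one greedily chosen demand. An elementary estimate then gives the factor $2$.
\end{enumerate}

\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The indicator function is $\ind{\cdot}$, differential entropy is $\ent(\cdot)$, and $\log$ has base $2$.

\section{System Model and Problem Definition}\label{se:model}

We use the model of~\cite{BE}, making explicit what each terminal knows about the channel.

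\subsection{Communication Channel}
A transmitter (TX) with $L$ antennas serves $K$ single-antenna users during $\tau$ channel uses. User $k$ receives
\begin{equation}
Y_k(t)=\hv_k(t)\bX(t)+\zeta_k(t),\qquad t\in[\tau].
\end{equation}
The input $\bX(t)\in\Cb^L$ satisfies $\E|X_j(t)|^2\le P$ for each antenna $j$, and the noise is i.i.d.\ $\mathcal{CN}(0,1)$. The entries of the row vector $\hv_k(t)$ satisfy $0<\Delta_1\le|h_{k,j}(t)|\le\Delta_2<\infty$. Their law does not depend on $P$, and they may be correlated across users and time. We drop $t$ to denote a whole block, as in $\bX$ and $Y_k$.

\subsection{Cache-Aided Network}
The library $\Wc=(W_1,\dots,W_N)$ consists of $N\ge K$ files of $B$ bits, all bits being independent and uniform. In the placement phase, user $k$ stores a function $Z_k$ of the library of at most $MB$ bits. We put $\gamma=M/N\in[0,1]$. The placement is \emph{uncoded} if each $Z_k$ is a subset of the library bits. In the delivery phase, user $k$ requests the file $W_{d_k}$.

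\subsection{Hybrid CSIT}
Users $1,\dots,K_F$ provide finite precision CSI, and the other $K_P=K-K_F\le L$ users provide perfect CSI. The channel knowledge of the TX is denoted by $\Tc$ and includes all channel vectors of the perfect-CSI users. The receivers know $\Hc$, which consists of $\Tc$ and all channel coefficients. The library, $\Hc$ and the noise are mutually independent.

\begin{definition}[Finite precision~\cite{DJ16,DJ20}]\label{def:density}
There is a constant $f_{\max}\ge1$ such that any $m$ coefficients of the finite precision users have a joint density on $\Cb^m$ bounded by $f_{\max}^m$, conditionally on $\Tc$ and on any of the other coefficients of these users.
\end{definition}

Zero-forcing among the perfect-CSI users requires a non-degeneracy condition, which is tacit in~\cite{BE}. For such a user $k$, let $\sigma_k(t)$ be the distance from $\hv_k(t)$ to the span of the channel vectors of the other perfect-CSI users at time $t$. We assume that for every $\eta>0$ there is a $\beta>0$ such that
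\begin{equation}\label{eq:nondeg}
\Pr\big(\#\{t\in[\tau]:\sigma_k(t)<\beta\}\le\eta\tau\big)\to1\qquad(\tau\to\infty).
\end{equation}
This is automatic for $K_P\le1$. It also holds if the smallest singular value of the $K_P\times L$ channel matrix is bounded away from zero, or if its entries are drawn with bounded conditional densities.\footnote{In the last case, condition on the earlier matrices and on the other $K_P-1<L$ rows at time $t$, and take a unit vector $\vv$ annihilated by those rows. Then $\sigma_k(t)\ge|\hv_k(t)\vv|$, and $|v_j|^2\ge1/L$ for some $j$. So $\sigma_k(t)<\beta$ has conditional probability at most $\pi Lf_{\max}\beta^2$, and comparison with a binomial variable gives~\eqref{eq:nondeg}.} Some condition is necessary, since users with equal channels cannot be separated. The converse does not use~\eqref{eq:nondeg}.

\subsection{Problem Definition}
A code consists of a placement, an encoder that maps the demand, $\Wc$ and $\Tc$ to $\bX$, and decoders that estimate $W_{d_k}$ from the demand, $Y_k$, $Z_k$ and $\Hc$. Its error probability $\varepsilon$ is the largest one over all demands and users. The optimal delivery time $T^\star$ is the infimum of $\limsup\tau/B$ over sequences of codes with $B\to\infty$ and $\varepsilon\to0$. The normalized delivery time is
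\[
\NDT(K,L,\gamma,K_P)=\lim_{P\to\infty}T^\star\log P .
\]
Our bounds hold for both the lower and the upper limit. We write $\NDT_u$ when the placement must be uncoded.

\section{Main Results}

Put $\Lambda=\min(K_F+1,K)$, so that $\Lambda=K_F+1$ whenever $K_P\ge1$. Let $R_\Lambda$ be the piecewise linear function on $[0,\Lambda]$ that equals $\frac{\Lambda-r}{r+1}$ at each integer $r$. Explicitly,
\begin{equation}\label{eq:R}
R_\Lambda(r)=\frac{(\Lambda+1)(2s-r)}{s(s+1)}-1,\qquad s-1\le r\le s,\quad s\in[\Lambda].
\end{equation}
Since $\frac{\Lambda-r}{r+1}$ is convex, $R_\Lambda$ is the lower convex envelope of its values at the integers. The first result is~\cite[Theorem~1]{BE}.

\begin{theorem}\label{th:uncoded}
In the model of Section~\ref{se:model}, with $K_P\le L$ and $N\ge K$,
\[
\NDT_u(K,L,\gamma,K_P)=R_\Lambda(\Lambda\gamma).
\]
In particular, $\NDT_u(K,L,\gamma,K_P)=\NDT_u(K_F+1,1,\gamma,0)$ for $1\le K_P\le L$.
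\end{theorem}
\begin{proof}
Section~\ref{se:ach} gives the upper bound and Section~\ref{se:conv1} the lower bound. The second statement follows by applying the first to both systems.
\end{proof}

\begin{remark}\label{rem:gap}
The converses in~\cite{BE} derive a cut-set bound with the perfect-CSI user in the last position, and then average it over all orderings of the users. Appendix~\ref{ap:order} shows that the bound can fail for the other orderings, and that the orderings ending with that user do not by themselves yield Theorem~\ref{th:uncoded}. The proof below avoids this step and confirms the theorem.
\end{remark}

The second result allows coded placement. It is~\cite[Theorem~2]{BE} with $2$ in place of $2.00884$.

\begin{theorem}\label{th:general}
Under the same assumptions,
\[
\tfrac12R_\Lambda(\Lambda\gamma)\le\NDT(K,L,\gamma,K_P)\le R_\Lambda(\Lambda\gamma).
\]
\end{theorem}
\begin{proof}
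The upper bound is again that of Section~\ref{se:ach}. The lower bound is proved in Section~\ref{se:conv2}.
\end{proof}

For the shared link, \cite[Theorem~1]{Yu19} gives the factor $2.00884$ for every $N$, and the factor $2$ for $N\ge K(K+1)/2$. Our estimate takes advantage of the standing assumption $N\ge K$.

\section{Achievability of Theorem~\ref{th:uncoded} and Theorem~\ref{th:general}}\label{se:ach}

We recall the scheme of~\cite{BE}, which builds on~\cite{MAN}. It is enough to treat integer values $r=\Lambda\gamma<\Lambda$. Nothing has to be sent for $r=\Lambda$, and splitting each file between the schemes of two adjacent integers gives the linear interpolation.

\subsection{Placement}
Give user $k$ the label $c_k=\min(k,\Lambda)$. Only perfect-CSI users can share a label. Split each file $W_\nu$ into $\binom{\Lambda}{r}$ equal subfiles $W_{\nu,\Ac}$, indexed by the $r$-subsets $\Ac$ of $[\Lambda]$. User $k$ stores those with $c_k\in\Ac$, which form a fraction $r/\Lambda=\gamma$ of the library.

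\subsection{Transmit Signal}
There is one round for each $(r+1)$-subset $\chi$ of $[\Lambda]$, and all rounds have equal length. In round $\chi$ the TX sends
\[
\bX(t)=\sum_{k:\,c_k\in\chi}\vv_k(t)\,a_k(t),
\]
where $a_k$ is a codeword for $W_{d_k,\chi\setminus\{c_k\}}$. For a finite precision user, $\vv_k(t)$ is the first coordinate vector. For a perfect-CSI user, it is a unit vector annihilated by the channels of the other perfect-CSI users, with $|\hv_k(t)\vv_k(t)|=\sigma_k(t)$. Codeword symbols are drawn independently and uniformly from the disc of radius $\sqrt P/K$, so the power constraint holds.

\subsection{Received Signal and Delivery Time}
A user $k$ with $c_k\in\chi$ has cached every subfile of this round that is meant for another label, and subtracts the corresponding signals. The other signals with its own label are zero-forced. It is left with $\hv_k(t)\vv_k(t)a_k(t)+\zeta_k(t)$.

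By~\eqref{eq:nondeg}, with probability tending to one, the gain of this scalar channel is at least $\min(\beta,\Delta_1)$ at all but $\eta\tau$ times. The user discards those times. By point-to-point random coding, each remaining channel use carries $\log P-O_\eta(1)$ bits. Letting $P\to\infty$ and then $\eta\to0$, we obtain
\[
\NDT\le\NDT_u\le\binom{\Lambda}{r+1}\Big/\binom{\Lambda}{r}=\frac{\Lambda-r}{r+1}.
\]

\section{Converse of Theorem~\ref{th:uncoded} and Theorem~\ref{th:general}}

We use only the decoding requirements of users $1,\dots,\Lambda$. The first $n=\Lambda-1$ of them provide finite precision CSI, while user $\Lambda$ may be of either kind. We state two lemmas and then prove the two theorems.

\subsection{Lower Bounding the Delivery Time}

Fix $P\ge4$, a code with error probability $\varepsilon$, and a demand in which $d_1,\dots,d_\Lambda$ are distinct. We write
\[
x\lesssim y\quad\text{for}\quad x\le y+C(\tau\log\log P+1+\varepsilon B),
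\]
where $C$ depends only on $K,L,\Delta_2,f_{\max}$. If all the codes under consideration satisfy $\rho B\lesssim\tau\log P$, then $\rho\le T^\star(\log P+C\log\log P)$, so the normalized delivery time is at least $\rho$.

Every output satisfies $\E|Y_k(t)|^2\le1+L^2\Delta_2^2P$. Hence
\begin{equation}\label{eq:budget}
I(\Wc;Y_1\mid\Hc)\le\tau\log(1+L^2\Delta_2^2P)\lesssim\tau\log P .
\end{equation}
The first lemma lets us charge the needs of all the users to this one quantity.

\begin{lemma}\label{lem:compare}
Let $\ell$ be a finite precision user, $k$ any user, and $S$ any function of the library. Then
\[
\ent(Y_k\mid S,\Hc)\le\ent(Y_\ell\mid S,\Hc)+\tau(\log\log P+C_0),
\]
where $C_0$ depends only on $L,\Delta_2,f_{\max}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:compare}.
\end{proof}

Let $A$ and $S$ be functions of the library. Suppose that $k\le n$, or that $k=\Lambda$ and $(A,S)$ determines the library. Then
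\begin{equation}\label{eq:swap}
I(A;Y_k\mid S,\Hc)\lesssim I(A;Y_1\mid S,\Hc).
\end{equation}
This is trivial for $k=1$. Otherwise user $1$ is a finite precision user, and we write the left side as $\ent(Y_k\mid S,\Hc)-\ent(Y_k\mid A,S,\Hc)$. Lemma~\ref{lem:compare} lets us replace $Y_k$ by $Y_1$ in the first term. For $k\le n$ it does the same in the second term, with the roles of the two users exchanged. For $k=\Lambda$ the second term is the entropy of the noise, which is the same for both users.

Now let the placement be uncoded, and regard $\Wc$ as a set of $NB$ bits. Let $\Dc_k$ be the set of bits that user $k$ requests and does not store. For $k\le n$, let $\Uc_k$ be the set of bits that user $k$ stores or requests, and put $\Uc_\Lambda=\Wc$. Define the \emph{weight} of a bit $b$ by
\[
\omega(b)=\#\{k\in[n]:b\in\Uc_k\}.
\]
List the bits in order of non-increasing weight, and set
\[
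\delta(b)=I(b;Y_1\mid\text{the bits listed before }b,\ \Hc)\ge0 .
\]
By the chain rule and~\eqref{eq:budget},
\begin{equation}\label{eq:sumdelta}
\sum_{b\in\Wc}\delta(b)\lesssim\tau\log P .
\end{equation}
A superscript $\le m$ or $>m$ restricts a set of bits to those of weight at most $m$ or more than $m$.

\begin{lemma}\label{lem:bits}
Under uncoded placement, for every $k\in[\Lambda]$ and every integer $m\ge0$,
\begin{equation}\label{eq:bits}
|\Dc_k^{\le m}|\lesssim\sum_{b\in\Uc_k^{\le m}}\delta(b).
\end{equation}
\end{lemma}
\begin{proof}
The set $\Uc_k\setminus\Dc_k^{\le m}$ contains the cache of user $k$. Fano's inequality, the chain rule and~\eqref{eq:swap} give, in turn,
\begin{align*}
|\Dc_k^{\le m}|
&\lesssim I(\Dc_k^{\le m};Y_k\mid\Uc_k\setminus\Dc_k^{\le m},\Hc)\\
&\le I(\Uc_k^{\le m};Y_k\mid\Uc_k^{>m},\Hc)\\
&\lesssim I(\Uc_k^{\le m};Y_1\mid\Uc_k^{>m},\Hc).
\end{align*}
Heavier bits are listed first, so the last expression equals
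\[
\sum_{b\in\Uc_k^{\le m}}I(b;Y_1\mid\text{the bits of $\Uc_k$ listed before }b,\ \Hc).
\]
For a set $S$ of bits other than $b$, the quantity $I(b;Y_1\mid S,\Hc)=1-H(b\mid Y_1,S,\Hc)$ is non-decreasing in $S$. Each summand is therefore at most $\delta(b)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uncoded}}\label{se:conv1}

Choose $s\in[\Lambda]$ with $s-1\le\Lambda\gamma\le s$. Add the inequalities~\eqref{eq:bits} for all $k\in[n]$ and $m\in[2s]$, together with twice the inequality for $k=\Lambda$ and $m=s-1$.

On the right side, a bit of weight $\omega$ receives the coefficient
\[
\omega(2s+1-\omega)^++2\cdot\ind{\omega<s}\le s(s+1).
\]
Indeed, $s(s+1)-\omega(2s+1-\omega)=(s-\omega)(s+1-\omega)$ is a product of consecutive integers. It is thus non-negative, and it is at least $2$ for $\omega<s$. By~\eqref{eq:sumdelta}, the right side is $\lesssim s(s+1)\tau\log P$.

For the left side, let $i=i(b)$ be the number of users in $[n]$ that store $b$, and let $p=p(b)\in\{0,1\}$ indicate whether user $\Lambda$ stores $b$. The requested files are distinct. Hence a bit of $\Dc_k$ with $k\le n$ has weight $i+1$ and is counted $(2s-i)^+$ times. A bit of $\Dc_\Lambda$ has weight $i$ and is counted twice if $i<s$.

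Now average over the $N$ cyclic demands $d_k\equiv k+\nu\pmod N$, $\nu\in[N]$. Over these demands each user requests each bit exactly once, so
\begin{equation}\label{eq:avg}
\frac1N\sum_{b\in\Wc}\Big[(n-i)(2s-i)^++2(1-p)\ind{i<s}\Big]\lesssim s(s+1)\,\tau\log P .
\end{equation}
The bracket is at least
\begin{align*}
&(n-i)(2s-i)+2\cdot\ind{i<s}-2p\\
&\qquad=s(2n+3-s)-(n+3)i-2p+\big[(i-s+1)(i-s+2)-2\cdot\ind{i\ge s}\big]\\
&\qquad\ge s(2n+3-s)-(n+3)i-2p,
\end{align*}
by the same observation on consecutive integers. By the memory constraints, the averages of $i$ and $p$ over the $NB$ bits are at most $n\gamma$ and $\gamma$. The left side of~\eqref{eq:avg} is therefore at least
\[
B\big[s(2n+3-s)-(n+1)(n+2)\gamma\big]=s(s+1)\,R_\Lambda(\Lambda\gamma)\,B,
\]
where we used~\eqref{eq:R} with $\Lambda=n+1$. Thus $R_\Lambda(\Lambda\gamma)B\lesssim\tau\log P$, which proves Theorem~\ref{th:uncoded}.\qed

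\subsection{Proof of Theorem~\ref{th:general}}\label{se:conv2}

Let the placement be arbitrary. Put $S_k=(Z_1,\dots,Z_k,W_{d_1},\dots,W_{d_{k-1}})$ for $k\in[\Lambda]$, and $S_{\Lambda+1}=\Wc$. Both $S_k$ and $W_{d_k}$ are functions of $S_{k+1}$. Fano's inequality and~\eqref{eq:swap} give
\[
H(W_{d_k}\mid S_k)\lesssim I(S_{k+1};Y_k\mid S_k,\Hc)\lesssim I(S_{k+1};Y_1\mid S_k,\Hc).
\]
Summing with the chain rule and using~\eqref{eq:budget}, we recover the cut-set bound of~\cite[Lemma~2]{Yu19} and~\cite[Lemma~2]{BE}:
\begin{equation}\label{eq:cutset}
\sum_{k=1}^{\Lambda}H(W_{d_k}\mid S_k)\lesssim\tau\log P .
\end{equation}

Choose the requests one at a time. Given $d_1,\dots,d_{k-1}$, the other $N-k+1$ files $W_\nu$ are independent of each other and of those already chosen, so
\[
\sum_{\nu}I(W_\nu;S_k)\le H(Z_1,\dots,Z_k)\le kMB .
\]
Let $d_k$ be an index with the smallest term. Put $r=\Lambda\gamma$. Since $N\ge\Lambda$, we have $\frac{M}{N-k+1}\le\frac{r}{\Lambda-k+1}$, and~\eqref{eq:cutset} yields
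\[
\NDT\ge G(r):=\sum_{k=1}^{\Lambda}\Big(1-\frac{kr}{\Lambda+1-k}\Big)^+ .
\]

It remains to show that $2G\ge R_\Lambda$ on $[0,\Lambda]$. The function $G$ is linear between consecutive points $r_m=\frac{\Lambda+1}{m}-1$, $m\in[\Lambda+1]$, and $R_\Lambda$ is convex. As in~\cite{Yu19}, it therefore suffices to check these corner points. Both functions vanish at $r_1=\Lambda$. For $m\ge2$,
\begin{align*}
2G(r_m)=2\sum_{k=1}^{m-1}\frac{1-k/m}{1-k/(\Lambda+1)}
&\ge2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\Big(1+\frac{k}{\Lambda+1}\Big)\\
&=m-1+\frac{m^2-1}{3(\Lambda+1)}\ \ge\ m-1+\frac{m^2}{4(\Lambda+1)} .
\end{align*}
On the other hand, let $x=(\Lambda+1)/m$, and take $s\in[\Lambda]$ with $s\le x\le s+1$. We have $x(2s+1-x)\le s(s+1)+\frac14$ and $x\le s(s+1)$. Hence~\eqref{eq:R} gives
\[
R_\Lambda(r_m)=m\,\frac{x(2s+1-x)}{s(s+1)}-1\le m-1+\frac{m}{4x}=m-1+\frac{m^2}{4(\Lambda+1)} .
\]
This proves Theorem~\ref{th:general}.\qed

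\section{Conclusions}

For $K_P\le L$, $N\ge K$ and non-degenerate channels, we have given a self-contained proof of the high-SNR trade-off of~\cite{BE} under uncoded placement, and shown that coded placement gains at most a factor of $2$. Channel uncertainty enters the converse only through Lemma~\ref{lem:compare}, which moves all the decoding requirements to one receiver. The rest is the chain rule and counting. We have not treated the case $K_P>L$ or the exact trade-off under coded placement.

\appendices

\section{Proof of Lemma~\ref{lem:compare}}\label{ap:compare}

Until the last paragraph we condition on the values of $S$ and $\Tc$. The input $\bX$ then takes finitely many values $\xv$, with probabilities $\mu(\xv)$, and it is independent of the channels and the noise. Define the kernel and the potential
\[
\kappa(\uv)=\frac{1}{\max(1,\|\uv\|_\infty^2)}\quad(\uv\in\Cb^L),
\qquad
\Phi(\bX)=\sum_{\xv}\mu(\xv)\prod_{t=1}^{\tau}\kappa\big(\bX(t)-\xv(t)\big).
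\]
Since $\mu(\bX)\le\Phi(\bX)\le1$, the quantity $-\E\log\Phi(\bX)$ is finite. We show that, up to the permitted error, it lies between the two entropies. Inside sums over $\xv$ we write $\uv(t)=\bX(t)-\xv(t)$.

\emph{The finite precision user.}
Let $\varphi(z)=\pi^{-1}e^{-|z|^2}$ be the density of the noise. Given $\Hc$, the output $Y_\ell$ is a Gaussian mixture, so
\[
\ent(Y_\ell\mid\Hc)=-\E\log\sum_{\xv}\mu(\xv)\prod_{t=1}^\tau\varphi\big(\hv_\ell(t)\uv(t)+\zeta_\ell(t)\big).
\]
Fix $\bX$, $\xv$ and the noise, and average the product over $\hv_\ell$. At the times with $\|\uv(t)\|_\infty\le1$, use $\varphi\le1$. At every other time, select one coefficient $h_{\ell,j}(t)$ with $|u_j(t)|=\|\uv(t)\|_\infty$. By Definition~\ref{def:density}, the selected coefficients have joint density at most $f_{\max}^\tau$ given the other coefficients of user $\ell$. Moreover, $\int_\Cb\varphi(zu+c)\,dz=|u|^{-2}$ for all $c$ and $u\ne0$. The average of the product is therefore at most $f_{\max}^\tau\prod_t\kappa(\uv(t))$. Jensen's inequality, applied to the average over $\hv_\ell$, gives
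\begin{equation}\label{eq:lower}
\ent(Y_\ell\mid\Hc)\ge-\E\log\Phi(\bX)-\tau\log f_{\max}.
\end{equation}

\emph{The arbitrary user.}
Let $g(z)=(1+|z|^2)^{-1}$ and $w(z)=(1+|z|^2/P)^{-1}$. Given $\Hc$, define on $\Cb^\tau$ the function
\[
q(y)=\sum_{\xv}\mu(\xv)\prod_{t=1}^\tau g\big(y(t)-\hv_k(t)\xv(t)\big)\,w\big(y(t)\big).
\]
Both $g$ and $w$ decrease with $|z|$, so $g(z-c)w(z)\le(gw)(z-c)+(gw)(z)$ for every $c$. Also,
\[
\int_\Cb g(z)w(z)\,dz=\pi\int_0^\infty\frac{dv}{(1+v)(1+v/P)}=\frac{\pi P\ln P}{P-1}\le2\pi\ln P .
\]
Hence $\int q\le(4\pi\ln P)^\tau$. Gibbs' inequality, that is, the non-negativity of relative entropy, gives
\begin{equation}\label{eq:gibbs}
\ent(Y_k\mid\Hc)\le-\E\log q(Y_k)+\tau\log(4\pi\ln P).
\end{equation}
Now $Y_k(t)-\hv_k(t)\xv(t)=\hv_k(t)\uv(t)+\zeta_k(t)$ has modulus at most $(L\Delta_2+|\zeta_k(t)|)\max(1,\|\uv(t)\|_\infty)$. The value of $g$ at this point is thus at least $g(L\Delta_2+|\zeta_k(t)|)\,\kappa(\uv(t))$, and so
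\begin{equation}\label{eq:q}
q(Y_k)\ge\Phi(\bX)\prod_{t=1}^\tau g\big(L\Delta_2+|\zeta_k(t)|\big)\,w\big(Y_k(t)\big).
\end{equation}

\emph{Conclusion.}
Insert~\eqref{eq:q} in~\eqref{eq:gibbs} and subtract~\eqref{eq:lower}. The potential cancels. Averaging over $S$ and $\Tc$, we get
\begin{align*}
\ent(Y_k\mid S,\Hc)-\ent(Y_\ell\mid S,\Hc)
&\le\tau\log(4\pi f_{\max}\ln P)\\
&\quad+\sum_{t=1}^\tau\E\Big[\log\big(1+(L\Delta_2+|\zeta_k(t)|)^2\big)+\log\big(1+|Y_k(t)|^2/P\big)\Big].
\end{align*}
Since $\E|\zeta_k(t)|^2=1$ and $\E|Y_k(t)|^2/P\le1+L^2\Delta_2^2$, each summand is bounded by a constant that depends only on $L\Delta_2$. This proves Lemma~\ref{lem:compare}.\qed

\section{The Order of the Users in the Cut-Set Bound}\label{ap:order}

This appendix justifies Remark~\ref{rem:gap} and is not used in the proofs. In~\cite{BE}, the bound~\eqref{eq:cutset} is derived with the perfect-CSI user numbered last. It is then averaged over all orderings, through~\cite[Appendix~A]{Yu18} for uncoded placement and explicitly for general placement.

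\emph{The bound can fail for other orderings.}
Let $K=N=3$, $L=2$ and $\gamma=1/3$, and let only user $3$ provide perfect CSI. Split each file into thirds $W^{(1)},W^{(2)},W^{(3)}$. Users $1$ and $3$ store all the first thirds, and user $2$ stores all the second thirds. For the order $(3,1,2)$, the left side of~\eqref{eq:cutset} is $(\frac23+\frac23+\frac13)B=\frac53B$. However, the following four rounds serve every demand in normalized time $\frac43$:
\begin{enumerate}
\item $W_{d_1}^{(2)}$ together with $W_{d_2}^{(1)}$. Users $1$ and $2$ cancel the interference from their caches.
\item $W_{d_3}^{(2)}$ together with $W_{d_2}^{(3)}$. User $2$ has cached the former, and the latter is zero-forced at user $3$.
\item $W_{d_1}^{(3)}$ alone.
\item $W_{d_3}^{(3)}$ alone.
\end{enumerate}

\emph{The orderings that end with the perfect-CSI user do not suffice.}
Let $K_F=4$, $K_P=1$ and $\gamma=1/4$. Let the finite precision users store disjoint quarters of every file, and let the perfect-CSI user store a quarter of each of these quarters. For any $m\le4$ finite precision users followed by the perfect-CSI user, the left side of~\eqref{eq:cutset}, divided by $B$, is
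\[
\sum_{k=1}^{m}\Big(1-\frac k4\Big)+\frac34\Big(1-\frac m4\Big)\le\frac{27}{16}.
\]
This is less than the value $R_5(5/4)=7/4$ given by Theorem~\ref{th:uncoded}.

\end{document}
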